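# The generalized independent set polytope: Irreducible facets of nearly cubic size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The defect of a facet of the independent set polytope, or of the polytope of the Generalized Independent Set Problem, measures how strongly the facet cuts off the all-halves solution. By a theorem of Lovász, the facets induced by α-critical graphs of a given defect δ arise from finitely many irreducible graphs. We show that these graphs can have $\delta^{3-o(1)}$ vertices, and that there are at least $2^{\delta^{3-o(1)}}$ of them. Each induces a facet for every choice of removable edges. The largest earlier examples known to us have quadratically many vertices of degree at least three. We also show that the exponent 3 is optimal in a class containing our examples: if a connected α-critical graph becomes bipartite with a unique perfect matching after deleting $d$ vertices, then it has at most $d^3-d$ vertices of degree at least three. We do not prove a cubic upper bound without this assumption.

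*Keywords:* Combinatorial optimization; Generalized independent set; Facets; α-critical graphs; Induced matchings

## 1. Introduction

Let $G=(V,E)$ be a simple graph whose edges are partitioned into a set $E_1$ of fixed edges and a set $E_2$ of removable edges. In the Generalized Independent Set Problem (GISP), one selects a vertex set that spans no fixed edge. Each selected vertex earns a revenue, each spanned removable edge incurs a cost, and the balance is to be maximized. Hochbaum and Pathria (1997) introduced the problem and solved its bipartite case with network flows.

Colombi, Mansini, and Savelsbergh (2017) began the polyhedral study of GISP by extending classical inequalities for independent sets. Their work raises the question of how complicated a complete list of facets must be. The established scale for this question is the *defect* $\delta$ of a facet, defined in Section 2. Odd cycles have defect 1, and the complete graph $K_{\delta+2}$ has defect $\delta$. For the independent set polytope, the defect also bounds the number of lift-and-project rounds needed to derive a facet (Lovász & Schrijver, 1991).

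The central objects are the *α-critical* graphs, in which deleting any edge increases the independence number $\alpha$. Every connected α-critical graph with an edge induces a facet (Chvátal, 1975), whose defect is $\delta(G)=|V|-2\alpha(G)$. Odd subdivision of an edge and splitting of a vertex preserve α-criticality and the defect (see Lovász & Plummer, 1986, Chapter 12). Both operations create a vertex of degree two. We therefore call a connected α-critical graph *irreducible* if its minimum degree is at least three.

The finite basis theorem of Lovász (1978) says that there are finitely many irreducible graphs of each defect. It bounds their order by $2^{O(\delta^2)}$; see also Liu, Song, and Wang (2024). Lipták and Lovász (2000) proved a finite basis theorem for weighted facets. Doignon, Fiorini, and Joret (2009) transferred it to a family of facets of the linear ordering polytope. Any basis for the independent set facets under these operations must contain all irreducible graphs.

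The familiar examples suggest that the right order is quadratic. Splitting the vertices of $K_{\delta+2}$ gives $(\delta+2)(\delta-1)$ vertices of degree three, and its cyclomatic number $|E|-|V|+1$ is $\binom{\delta+1}{2}$. Complete graphs are extremal when the parameter is the vertex cover number (Erdős, Hajnal, & Moon, 1964; Gyárfás & Lehel, 2019), and we know of no superquadratic example in the literature for the defect.

In this paper, we show that the quadratic guess fails by almost a full power of $\delta$. Let $d(G)$ be the least number of vertices whose deletion leaves a bipartite graph with exactly one perfect matching, where the empty graph is allowed. Either side of that bipartite graph is independent, so $\delta(G)\le d(G)$.

**Theorem 1.** *There is a constant $c$ such that the following holds for every sufficiently large integer $\delta$. Put $F=\delta^3e^{-c\sqrt{\ln\delta}}$. There are at least $2^F$ pairwise non-isomorphic irreducible graphs $G$ with*

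$$\delta(G)=\delta,\qquad d(G)\le\delta+2,\qquad |V(G)|\ge F.$$

*For each of them, and for every partition $E=E_1\cup E_2$, the inequality*

$$\sum_{i\in V}x_i-\sum_{e\in E_2}y_e\le\alpha(G)\tag{1}$$

*induces a facet of defect $\delta$ of the GISP polytope.*

In terms of $d(G)$, the exponent cannot be improved.

**Theorem 2.** *Let $G$ be a connected α-critical graph with at least one edge, and let $d=d(G)$. Then*

$$\sum_{v\in V}\max\{\deg(v)-2,\,0\}\le d^3-d.$$

The construction replaces edges of a complete graph by paths in a directed network. The network consists of $\Theta(\delta)$ grids, each of side $\delta^{1-o(1)}$, which share $O(\delta)$ sources and sinks. We attach the grids along the induced matchings of Ruzsa and Szemerédi (1978), so that no grid makes an edge of another grid redundant.

Systems of unique paths are a standard source of lower bounds for reachability preservers (Abboud & Bodwin, 2018), and Bodwin (2017) related distance preservers to induced matchings. The proof of Theorem 2 uses the multilinear method of Lovász (1977), which Kratsch and Wahlström (2020) applied to cuts. He, Li, and Wahlström (2021) combined that method with a topological order. A cubic bound also occurs for two flows in a minimal acyclic network (Langberg, Sprintson, & Bruck, 2006).

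Section 2 fixes the formulation and notation. Section 3 turns directed networks into facets, and Section 4 constructs the networks that prove Theorem 1. Section 5 proves Theorem 2. Section 6 states what remains open.

## 2. Problem formulation

We use the formulation of Colombi et al. (2017). The GISP polytope $P$ is the convex hull of the points $(x,y)\in\{0,1\}^V\times\{0,1\}^{E_2}$ satisfying

$$x_i+x_j\le1\qquad ij\in E_1,\tag{2}$$

$$x_i+x_j-y_{ij}\le1\qquad ij\in E_2.\tag{3}$$

It contains the origin and all unit vectors, so it is full-dimensional. For $E_2=\emptyset$ it is the independent set polytope.

Write a facet-inducing inequality as $a^Tx-b^Ty\le\beta$, with integer coefficients whose greatest common divisor is 1. Its *defect* is $\sum_i a_i-2\beta$. This is twice its violation by the point $x=\frac12\mathbf 1$, $y=0$, which satisfies (2) and (3).

A *witness* for an edge $uv$ is a set $I$ of $\alpha(G)+1$ vertices that spans $uv$ and no other edge. A graph is α-critical exactly when every edge has a witness. If $I$ is a witness for $uv$, then $I\setminus\{u\}$ and $I\setminus\{v\}$ are maximum independent sets. We write $\Gamma(Y)$ for the set of neighbors of a vertex set $Y$, and $[m]$ for $\{1,\dots,m\}$.

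Besides Hall's theorem, we use two published results.

* **Behrend (1946).** There is a constant $c_0$ such that, for all sufficiently large $m$, some $S\subseteq[m]$ with $|S|\ge me^{-c_0\sqrt{\ln m}}$ is *progression-free*: for $s,s',s''\in S$, the equation $s+s'=2s''$ implies $s=s'=s''$.
* **Hajnal (1965).** In an α-critical graph $G$ without isolated vertices, every degree is at most $\delta(G)+1$.

## 3. Polyhedral analysis

The first proposition is the argument of Chvátal (1975), with removable edges added. Related inequalities appear in Doignon et al. (2009).

**Proposition 1.** *If $G$ is connected and α-critical, then (1) induces a facet of $P$ for every partition $E=E_1\cup E_2$. Its defect is $\delta(G)$.*

**Proof.** Take a feasible 0–1 point $(x,y)$. From the selected vertices, discard one endpoint of each spanned edge. This leaves an independent set of size at least $\sum_i x_i-\sum_e y_e$, so (1) is valid.

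Suppose that $\lambda^Tx-\mu^Ty=\lambda_0$ holds at every point of $P$ where (1) is tight. Let $I$ be a witness for an edge $uv$. The sets $I\setminus\{u\}$ and $I\setminus\{v\}$, with $y=0$, give tight points. Hence $\lambda_u=\lambda_v$, and connectivity makes all entries of $\lambda$ equal.

If $uv\in E_2$, then $I$ also gives a tight point, with $y_{uv}=1$ and all other entries of $y$ zero. Hence $\mu_{uv}=\lambda_u$. The equation is therefore a multiple of (1) taken with equality, and (1) induces a facet. Its defect is $|V|-2\alpha(G)$. □

A *network* is a simple acyclic digraph $D$ whose nodes are partitioned into *sources* $A$, *sinks* $B$, and *inner nodes* $N$, subject to the following conditions:

* No arc enters a source, leaves a sink, or joins a source directly to a sink.
* Every inner node has in-degree two and out-degree two.

We call $D$ *essential* if every arc lies on a directed path from a source $a$ to a sink $b$ that is the only directed path from $a$ to $b$.

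Given a network $D$ and a set $C$ of at least three new vertices, we define an undirected graph $G(D,C)$. Its vertices are the *hubs* $H=A\cup B\cup C$, together with two vertices $z^-$ and $z^+$ for each $z\in N$. For a source $a$ put $a^+=a$, and for a sink $b$ put $b^-=b$. There are three kinds of edges:

* a *pair edge* $z^-z^+$ for each $z\in N$;
* an *arc edge* $u^+v^-$ for each arc $(u,v)$ of $D$;
* a *hub edge* between any two hubs, unless one is a source and the other is a sink reachable from it in $D$.

**Proposition 2.** *If $D$ is essential, then $G=G(D,C)$ is irreducible, $\delta(G)=|H|-2$, and $d(G)\le|H|$.*

**Proof.** For $X\subseteq N$, put

$$I(X)=\{z^+:z\in X\}\cup\{z^-:z\in N\setminus X\}.$$

Fix $c^*\in C$.

*The independence number.* The set $I(\emptyset)\cup\{c^*\}$ is independent and has $|N|+1$ vertices.

Conversely, an independent set $I$ contains at most one vertex of each pair $\{z^-,z^+\}$. It contains at most two hubs, because $A\cup C$ and $B\cup C$ are cliques. If it contains two hubs, they are the ends of a directed path $a,z_1,\dots,z_k,b$ with $k\ge1$.

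Suppose that $I$ meets all $k$ pairs along this path. Since $a\in I$, we have $z_1^-\notin I$, and so $z_1^+\in I$. Continuing along the path gives $z_k^+\in I$, which is adjacent to $b$. This is impossible, so $I$ misses a pair. In all cases $|I|\le|N|+1$. Therefore

$$\alpha(G)=|N|+1,\qquad \delta(G)=|H|+2|N|-2(|N|+1)=|H|-2.$$

*Criticality.* For each edge we give a set of $|N|+2$ vertices that spans no other edge. Such a set is too large to be independent, so it is a witness.

* For a pair edge $z^-z^+$, let $X$ consist of $z$ and all inner nodes reachable from $z$. Take $I(X)\cup\{z^-,c^*\}$. No arc goes from $X$ to $N\setminus X$. By acyclicity, no arc goes from $X$ to $z$. Hence the set spans no arc edge.

* For the edge of an arc $f$, choose a source $a$ and a sink $b$ whose unique connecting path uses $f$. Let $X$ be the set of inner nodes reachable from $a$ in $D-f$. Take $I(X)\cup\{a,b\}$. The hubs $a$ and $b$ are not adjacent. A spanned arc edge corresponds to an arc from $X\cup\{a\}$ to $(N\setminus X)\cup\{b\}$. Since $b$ is not reachable from $a$ in $D-f$, this arc can only be $f$.

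* For a hub edge $uv$, let $X$ be the set of inner nodes reachable from $\{u,v\}\cap A$. Take $I(X)\cup\{u,v\}$. By the choice of $X$, a spanned arc edge would end in a sink of $\{u,v\}$ that is reachable from a source of $\{u,v\}$. Then $uv$ would not be a hub edge.

Thus $G$ is α-critical.

*The remaining properties.* Each vertex $z^\pm$ has degree three. Every vertex of $C$ is adjacent to all other hubs, and there are at least four hubs in the non-empty networks considered here. So the hubs induce a connected graph of minimum degree at least three. Every inner node is reachable from a source, so $G$ is connected.

Finally, $G-H$ is bipartite, and the pair edges form a perfect matching of it. A second perfect matching would give an alternating cycle, and hence a directed cycle in $D$. Therefore $d(G)\le|H|$. □

The defect depends only on the number of hubs. It remains to construct essential networks with few sources and sinks and many inner nodes.

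## 4. Facets of nearly cubic size

Let $S=\{s_1,\dots,s_{2\ell}\}\subseteq[m]$ be a progression-free set with $2\ell\ge2$ elements. Take sources $a_1,\dots,a_{2m}$ and sinks $b_1,\dots,b_{3m}$.

For each $g\in[m]$, choose a set $T_g\subseteq[\ell]\times[\ell]$ that contains all diagonal cells $(i,i)$. The inner nodes are the triples $(g,i,j)$ with $(i,j)\in T_g$. Those with first coordinate $g$ form *grid $g$*.

Through grid $g$ we route $2\ell$ directed paths $L(g,1),\dots,L(g,2\ell)$, called *lanes*. Lane $L(g,k)$ starts at $a_{g+s_k}$ and ends at $b_{g+2s_k}$. Its inner nodes are as follows:

* For $i\in[\ell]$, lane $L(g,i)$ visits the nodes $(g,i,j)$ of row $i$ in increasing order of $j$.
* For $j\in[\ell]$, lane $L(g,\ell+j)$ visits the nodes $(g,i,j)$ of column $j$ in increasing order of $i$.

Write $T=(T_1,\dots,T_m)$, and let $D_T$ be the digraph whose arcs are those of all lanes.

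**Proposition 3.** *Every lane is the only directed path between its ends, and $D_T$ is an essential network.*

**Proof.** An arc between inner nodes stays in one grid, increases one of the coordinates $i,j$, and fixes the other. Hence $D_T$ is acyclic. Every lane contains a diagonal node, so no arc joins a source to a sink.

Each inner node lies on exactly one row lane and one column lane. These two lanes have different sources, different sinks, and no other common node. So there are no parallel arcs, and each inner node has in-degree and out-degree two. Thus $D_T$ is a network.

Consider any directed path from $a_{g+s_k}$ to $b_{g+2s_k}$. Its inner nodes lie in a single grid $g'$. Its first arc is the first arc of some lane $L(g',k')$, and its last arc is the last arc of some lane $L(g',k'')$. Comparing ends gives

$$g'+s_{k'}=g+s_k,\qquad g'+2s_{k''}=g+2s_k.$$

Subtracting, we obtain $s_k+s_{k'}=2s_{k''}$. Since $S$ is progression-free, $k=k'=k''$, and then $g=g'$.

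The path therefore has the same first and last inner nodes as $L(g,k)$. These nodes lie in a common row or column. Neither coordinate can decrease along the path, so the path stays in that row or column and equals $L(g,k)$. Every arc lies on a lane, so $D_T$ is essential. □

Different choices of $T$ give different graphs once the hubs are labelled.

**Proposition 4.** *Fix $m$, $s_1,\dots,s_{2\ell}$ and $C$. If an isomorphism from $G(D_T,C)$ to $G(D_{T'},C)$ fixes every hub, then $T=T'$.*

**Proof.** We recover $T$ from the graph $G=G(D_T,C)$ and its labelled hubs.

Following a lane backwards shows that each component of the bipartite graph $G-H$ contains a neighbor of a source. Such a neighbor has the form $z^-$. This determines which side of each component consists of the vertices $z^-$.

The unique perfect matching of $G-H$ determines the pairs. The remaining edges that are not hub edges determine the arcs. We have thus recovered $D_T$, up to the names of its inner nodes.

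By Proposition 3, each lane is determined by its labelled ends. Finally, $(i,j)\in T_g$ exactly when $L(g,i)$ and $L(g,\ell+j)$ have a common node. □

**Proof of Theorem 1.** Put $m=\lfloor(\delta-1)/5\rfloor$ and take $|C|=\delta+2-5m\ge3$. There are then $\delta+2$ hubs. By Behrend's theorem, after discarding at most one element, we can choose $S$ with

$$2\ell\ge me^{-c_0\sqrt{\ln m}}-1.$$

By Propositions 2 and 3, every graph $G=G(D_T,C)$ is irreducible, has defect $\delta$, and satisfies $d(G)\le\delta+2$. Proposition 1 gives the statement about facets.

There are $Q=m\ell(\ell-1)$ off-diagonal cells in total. At least $2^{Q-1}$ choices of $T$ contain at least half of them. Each inner node contributes two vertices, so each of these choices gives a graph with at least $Q$ vertices.

For large $\delta$, every such graph has at most $2m\ell^2+\delta+2\le\delta^3$ vertices. Hub labels can therefore be placed on a given abstract graph in at most $\delta^{3(\delta+2)}$ ways. By Proposition 4, the number of isomorphism classes obtained is at least

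$$2^{\,Q-1-3(\delta+2)\log_2\delta}.$$

We have $Q=\Omega\big(\delta^3e^{-2c_0\sqrt{\ln\delta}}\big)$. With $c=2c_0+1$, both $Q$ and the exponent above are at least $F$ for all sufficiently large $\delta$. □

A graph of minimum degree at least three has cyclomatic number at least $|V|/2+1$. This gives the following consequence.

**Corollary 1.** *For no $\varepsilon>0$ is the cyclomatic number of connected α-critical graphs of defect $\delta$ bounded by $O(\delta^{3-\varepsilon})$. In particular, complete graphs do not maximize it when $\delta$ is large.*

## 5. A cubic upper bound

Let $M$ be a symmetric real matrix indexed by $V$. Its entries on the edges of $G$ are algebraically independent, and all its other entries are zero. We write $\mathbf e_v$ for the unit vector of a vertex $v$.

**Proposition 5.** *Let $R$ be an independent set and $J$ a maximum independent set. For every $h\in\mathbb R^R$ supported on $R\setminus J$, there is a vector $z\in\mathbb R^V$ supported on $J\setminus R$ with $(Mz)|_R=h$.*

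**Proof.** For $Y\subseteq R\setminus J$, the set $(J\setminus\Gamma(Y))\cup Y$ is independent. Hence $|\Gamma(Y)\cap J|\ge|Y|$. Moreover, $\Gamma(Y)$ is disjoint from $R$. By Hall's theorem, $R\setminus J$ can be matched into $J\setminus R$.

Algebraic independence now shows that the submatrix of $M$ with rows $R\setminus J$ and columns $J\setminus R$ has full row rank. So the equations indexed by $R\setminus J$ can be solved. Those indexed by $R\cap J$ hold automatically, because $J$ is independent. □

**Proof of Theorem 2.** Choose a set $Z$ of $d$ vertices such that $G-Z$ is bipartite, with sides $U^-$ and $U^+$, and has a unique perfect matching. There is no alternating cycle. We can therefore number the matching edges $u_1^-u_1^+,\dots,u_n^-u_n^+$ so that

$$u_i^+u_j^-\in E\quad\Longrightarrow\quad i\le j.\tag{4}$$

We order $U^-$ accordingly. For $R\in\{U^-,U^+\}$, let

$$K(R)=\{z\in\mathbb R^V:\ z|_R=0,\ (Mz)|_R=0\}.$$

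By (4), the submatrix of $M$ between $U^-$ and $U^+$ is triangular with nonzero diagonal. Hence both spaces have dimension $|V|-2n=d$.

*A family of trilinear forms.* For $w\in U^-$, let $t_1^w,\dots,t_{k(w)}^w$ be its neighbors in $G$ other than its matching partner, so that $k(w)=\deg(w)-1$. For $2\le i\le k(w)$, define a form on $K(U^-)\times K(U^-)\times K(U^+)$ by

$$\varphi_{w,i}(p,p',q)=\Big(p(t_1^w)\,p'(t_i^w)-p(t_i^w)\,p'(t_1^w)\Big)\,q(w).\tag{5}$$

These forms are alternating in their first two arguments, so they lie in a space of dimension $d\binom d2$. We show that they are linearly independent by constructing a test triple for each of them.

*The first two test vectors.* Fix $v=u_r^-$ and $j$ with $2\le j\le k(v)$, and write $t_i=t_i^v$. For $i\in\{1,j\}$, delete $v$ from a witness for $vt_i$ and call the result $J_i$. This is a maximum independent set, and $t_i$ is the only neighbor of $v$ in it.

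Proposition 5 gives a vector $p_i$ supported on $J_i\setminus U^-$ with $(Mp_i)|_{U^-}=\mathbf e_v|_{U^-}$. The equation at $v$ shows that $p_i(t_i)\ne0$.

Forward substitution using (4) gives a vector $p_0$ supported on $\{u_r^+,\dots,u_n^+\}$ with $(Mp_0)|_{U^-}=\mathbf e_v|_{U^-}$. Thus

$$p=p_1-p_0\qquad\text{and}\qquad p'=p_j-p_0$$

belong to $K(U^-)$. Again by (4), $p_0$ vanishes at every vertex $t_i^w$ with $w\le v$.

*The third test vector.* The vector $h=(M\mathbf e_v)|_{U^+}$ is supported on neighbors of $v$. Write $h=h'+h''$, where $h''$ retains only the entry at $t_1$, and $h''=0$ if $t_1\notin U^+$. Then $h'$ is supported outside $J_1$, and $h''$ is supported outside $J_j$.

Proposition 5 gives vectors $z'$ and $z''$, supported on $J_1\setminus U^+$ and $J_j\setminus U^+$ respectively, with $(Mz')|_{U^+}=h'$ and $(Mz'')|_{U^+}=h''$. The vector

$$q=\mathbf e_v-z'-z''$$

belongs to $K(U^+)$. It satisfies $q(v)=1$ and vanishes outside $J_1\cup J_j\cup\{v\}$.

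*Evaluation.* Let $w\le v$. When evaluating $\varphi_{w,i}(p,p',q)$ by (5), we may replace $p$ by $p_1$ and $p'$ by $p_j$. There are four cases.

* If $w<v$ and $w\in J_1\cup J_j$, then $p_1$ or $p_j$ vanishes on all neighbors of $w$. The value is zero.
* If $w<v$ and $w\notin J_1\cup J_j$, then $q(w)=0$. The value is zero.
* If $w=v$ and $i\ne j$, then $p_j(t_1)=p_j(t_i)=0$. The value is zero.
* If $w=v$ and $i=j$, the value is $p_1(t_1)p_j(t_j)\ne0$.

The matrix of values of the forms on the test triples is therefore triangular with nonzero diagonal. The forms are linearly independent, and so

$$\sum_{w\in U^-}\max\{\deg(w)-2,0\}\le d\binom d2.$$

Exchanging the two sides and reversing the order gives the same bound for $U^+$. By Hajnal's theorem, each vertex of $Z$ has degree at most $\delta(G)+1\le d+1$, so $Z$ contributes at most $d(d-1)$. The total is at most $d^2(d-1)+d(d-1)=d^3-d$. □

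Together, the two theorems determine the exponent for both the order and the number of irreducible graphs in terms of $d(G)$.

**Corollary 2.** *Among irreducible graphs $G$ with $d(G)\le d$, let $n(d)$ be the largest order and $r(d)$ the number of isomorphism classes. As $d\to\infty$,*

$$d^{3-o(1)}\le n(d)\le d^3-d,\qquad d^{3-o(1)}\le\log_2 r(d)\le O(d^3\log d).$$

**Proof.** For the lower bounds, apply Theorem 1 with $\delta=d-2$.

In an irreducible graph, every vertex contributes at least 1 to the sum in Theorem 2, and that sum equals $2|E|-2|V|$. Hence $|V|\le d^3-d$ and $|E|\le\frac32d^3$. There are $2^{O(d^3\log d)}$ graphs within these bounds. □

## 6. Concluding remarks

Any classification of the facets of defect $\delta$ up to odd subdivision and splitting must include graphs with $\delta^{3-o(1)}$ vertices, and it must have at least $2^{\delta^{3-o(1)}}$ members. This already holds for unit coefficients, for every choice of removable edges, and for graphs that are only $\delta+2$ vertices away from the bipartite case of Hochbaum and Pathria (1997).

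Two questions remain open. The first is whether a bound of $\delta^{3+o(1)}$ holds for all irreducible graphs, and more generally for weighted facets. Theorem 2 does not give this, because it is stated in terms of $d(G)$ and its proof needs the order (4). The second is whether the factor $e^{-c\sqrt{\ln\delta}}$ in Theorem 1, which comes from Behrend's construction, can be replaced by a constant.
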